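# The largest optimal reserve in a risk model with investment incomes and debit interest

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a reserve can be optimal for an insurer that maximizes its expected discounted dividends until absolute ruin. Claims are compound Poisson, the premium rate is $p$, and the forces of credit interest, discount and debit interest are $r$, $\delta$ and $\alpha$, with $0<r<\delta$ and $\alpha>r$. We show that the top of the optimal band strategy never exceeds
$$\frac pr\,W\!\left(\frac{r}{e(\delta-r)}\right),$$
where $W$ is Lambert's function, and that no smaller bound holds for all claim intensities, claim distributions and debit rates. For each fixed $\alpha>\delta$ we determine the supremum over claim intensities and distributions up to an absolute constant factor. With the other parameters fixed, it has order $\log(1/(\delta-r))$ as $r\uparrow\delta$, and it is positive but superexponentially small in $1/(\alpha-\delta)$ as $\alpha\downarrow\delta$. In the Cramér–Lundberg model with ordinary ruin, no interest and a continuous claim distribution, the sharp bound is $p/(e\delta)$.

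**Key words** Absolute ruin, band strategy, debit interest, distribution-free bound, extremal claim distribution.

**Mathematics Subject Classification** 91G05; 93E20; 49L25

## 1 Introduction

Dividend optimization asks how much of its surplus a company should keep and how much it should distribute. In compound Poisson models the answer is a band strategy. This was proved by Gerber (1969) for the Cramér–Lundberg model, by Azcue and Muler (2005) with reinsurance, and by Albrecher and Thonhauser (2008) with a constant force of interest.

These theorems give the shape of the optimal strategy but say little about where its bands lie. Loeffen (2008) and Marciniak and Palmowski (2016) gave conditions under which a single barrier is optimal. In general the bands have to be computed numerically; see Albrecher and Garcia Flores (2022). For the Cramér–Lundberg model with claim intensity $\lambda$, the best distribution-free bound on the highest band that we know of is $p\lambda/(\delta(\lambda+\delta))$; see Schmidli (2008, Section 2.4).

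In the absolute ruin model the company may borrow at a force of interest $\alpha$, and it survives until the reserve falls to $-p/\alpha$. Cai, Gerber and Yang (2006) studied dividend barriers for a diffusion version of this model. Zhu (2011) treated the compound Poisson case with credit and debit interest. That paper shows that a band strategy is optimal, that no dividends are paid in deficit if $\alpha>\lambda+\delta$, and that every sufficiently large reserve is reduced by a lump sum. For $\alpha>\delta$, the argument for the last statement applies to reserves above
$$\frac{p(1-\delta/\alpha)}{\delta-r}.\tag{1.1}$$

In this paper we determine how far that statement can be improved. We find the exact supremum of the highest band over all claim intensities, claim distributions and debit rates. For fixed $\alpha>\delta$ we find the supremum up to an absolute, though large, constant factor. The level (1.1) has the wrong order in both of its limits. The true growth as $r\uparrow\delta$ is logarithmic, and the true decay as $\alpha\downarrow\delta$ is superexponential.

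For example, take annual rates $r=4\%$, $\delta=9\%$ and $\alpha=10\%$. Then (1.1) is two years of premium income. We show that the highest band is below one second of premium income for every claim intensity and distribution, although it is strictly positive for some.

The tools are classical: an exponential weight in the spirit of Lundberg's adjustment coefficient, doubling of variables for viscosity solutions (Crandall, Ishii and Lions, 1992), and the potential measure of a killed subordinator (Bertoin, 1996, Chapter III).

Section 2 describes the model and the extremal problem. Section 3 derives the upper bounds. In Section 4 we construct claim distributions that match them and state the main results, Theorems 4.3–4.5. Section 5 concludes, and three lemmas are proved in the appendix.

## 2 The model and the extremal problem

Let $Y_t$ be a compound Poisson process with intensity $\lambda>0$ and claim size distribution $F$ on $(0,\infty)$. No moment or smoothness condition is imposed on $F$. Let $p>0$, $0<r<\delta$ and $\alpha>r$. If $L_t$ denotes the cumulative dividends, the reserve follows
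$$dR_t=\big(p+rR_{t-}I\{R_{t-}\ge0\}+\alpha R_{t-}I\{R_{t-}<0\}\big)dt-dY_t-dL_t .$$
Ruin occurs at $T=\inf\{t:R_t\le-p/\alpha\}$. A strategy is admissible if it is predictable, nondecreasing and left continuous, starts at $0$, and makes no payment that causes immediate ruin. The value function is
$$V(x)=\sup_L \mathrm E_x\int_0^Te^{-\delta t}\,dL_t .$$

We measure the reserve from the critical level. Put
$$c=\frac p\alpha,\qquad \eta=\delta-r,\qquad \nu(ds)=\lambda\,dF(s),\qquad v(y)=V(y-c),$$
so that $v=0$ on $(-\infty,0]$. The drift becomes $\mu(y)=\alpha y$ for $0\le y\le c$ and $\mu(y)=p+r(y-c)$ for $y\ge c$. For a continuous function $u$ vanishing on $(-\infty,0]$, and for $y\geq 0$, define
$$H_u(y)=\delta u(y)+\int\big(u(y)-u(y-s)\big)\nu(ds),\qquad G_u(y)=\mu(y)-H_u(y).\tag{2.1}$$
Both functions are continuous.

We use the following results of Zhu (2011, Theorems 3.1–3.4, Definition 3.2, Remark 3.1 and Lemma 4.1(b)).

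**Lemma 2.1.**

(a) *The function $v$ is continuous on $\mathbb R$ and locally Lipschitz on $(0,\infty)$, and $v(z)-v(y)\ge z-y$ for $z\ge y\ge0$.*

(b) *Let $\varphi$ be continuously differentiable near $y>0$. If $v-\varphi$ has a local minimum at $y$, then $\mu(y)\varphi'(y)\le H_v(y)$. If $v-\varphi$ has a local maximum at $y$ and $\varphi'(y)>1$, then $\mu(y)\varphi'(y)\ge H_v(y)$. Moreover, $\mu v'\le H_v$ wherever $v'$ exists.*

(c) *$v'(y)=1$ for all large $y$.*

In particular, $v$ is absolutely continuous on bounded intervals, and
$$1\le v'\le H_v/\mu\ \text{ a.e. on }(0,\infty),\qquad G_v\le0\ \text{ on }[0,\infty).\tag{2.2}$$

Let $\mathcal A=\{x\ge-c:G_v(x+c)=0\}$. These are the levels at which the band strategy of Zhu (2011) holds the reserve constant and pays out all income. The set is closed and contains $-c$. It is bounded because $H_v(y)\ge\delta y$ and $r<\delta$. Define
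$$\overline x=\max\mathcal A,\qquad \underline x=\inf\{x\ge-c:V'=1\text{ on }(x,\infty)\}.$$
Paying a large reserve down to a level $z$ loses no value if $z\ge\underline x$, and is strictly suboptimal if $z<\underline x$.

**Lemma 2.2.** *$\underline x\in\mathcal A$. Hence $\underline x\le\overline x$.*

**Proof.** Put $b=\underline x+c$, and suppose that $b>0$ and $G_v(b)<0$. Choose $y_1\in(0,b)$ and $q_0>1$ such that $q_0\mu<H_v$ on $[y_1,b]$.

Let $1<q<q_0$. By Lemma 2.1(b), $v(y)-qy$ has no local maximum in $(y_1,b]$. It is strictly decreasing on $[b,\infty)$, so its maximum over $[y_1,\infty)$ is attained at $y_1$. Letting $q\downarrow1$ gives $v(b)-v(y_1)\le b-y_1$. Thus $v$ has slope one on $[y_1,\infty)$, contrary to the definition of $b$. ∎

So the band strategy reduces every reserve above $\overline x$ to $\overline x$. We prove upper bounds for $\overline x$ and lower bounds for $\underline x$. The results for the absolute ruin model therefore do not depend on how ties between optimal strategies are broken.

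## 3 Upper bounds for the highest band

Define
$$f(l)=\frac{p}{l+\delta}\log\Big(1+\frac l\eta\Big),\qquad B(\lambda)=\max_{0\le l\le\lambda}f(l).$$
Writing $t=l+\eta$ and differentiating, we see that $f$ increases up to the unique root of $1+r/t=\log(t/\eta)$ and decreases afterwards. Its maximum is $p/t$ at this root, where $(r/t)e^{r/t}=r/(e\eta)$. Therefore, with $W$ the inverse of $z\mapsto ze^z$ on $[0,\infty)$,
$$B(\infty):=\sup_{\lambda>0} B(\lambda)=\frac pr\,W\Big(\frac r{e\eta}\Big)<\frac{p}{e\eta}.\tag{3.1}$$
For $\alpha>\delta$ we also define
$$\Theta_1=\frac p\alpha\sup_{0<l<\alpha-\delta}\Big(\frac l{l+\eta}\Big)^{\frac{\alpha}{\alpha-\delta-l}},\qquad 
\Theta_2=\frac p\alpha\cdot\frac{\log(2\delta/\eta)}{\log\big(\alpha/(\alpha-\delta)\big)}.\tag{3.2}$$

The first lemma eliminates the claim distribution.

**Lemma 3.1.** *If $x\in\mathcal A$ and $x>0$, there is a $\theta>0$ such that*
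$$r+\eta e^{\theta x}\le\min\big\{\alpha(1-e^{-\theta c}),\ \lambda+\delta\big\}.\tag{3.3}$$

**Proof.** Let $a=x+c$. If $v(y)=y$ on $[0,a]$, then $G_v(y)=\mu(y)-\delta y-\int(s\wedge y)\nu(ds)$ is strictly decreasing on $[c,a]$. This gives $G_v(c)>G_v(a)=0$, contrary to (2.2). Hence $v'-1\ge0$ does not vanish a.e. on $(0,a)$, and we can choose $\theta>0$ with
$$\theta\int_0^ae^{\theta y}\big(v'(y)-1\big)dy=1.$$
It follows that
$$\int_{-\infty}^ze^{\theta y}v'(y)\,dy\le\frac{e^{\theta z}}\theta\quad\text{for }z\le a,\text{ with equality at }z=a.\tag{3.4}$$

Let $0\le d<a$. By Fubini's theorem $G_v$ is absolutely continuous on $[0,a]$, with
$$G_v'(y)=\mu'(y)-(\lambda+\delta)v'(y)+\int v'(y-s)\nu(ds)\quad\text{a.e.}$$
Since $G_v\le0=G_v(a)$, integration by parts gives
$$\int_d^ae^{\theta y}G_v'(y)\,dy=-e^{\theta d}G_v(d)-\theta\int_d^ae^{\theta y}G_v(y)\,dy\ge0.$$
By (3.4) with $z=a-s$, we have $\int_d^ae^{\theta y}v'(y-s)\,dy\le e^{\theta a}/\theta$ for every $s>0$. Consequently,
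$$(\lambda+\delta)\int_d^ae^{\theta y}v'(y)\,dy\le\int_d^ae^{\theta y}\mu'(y)\,dy+\frac{\lambda e^{\theta a}}\theta .$$
For $d=0$, the equality in (3.4) turns this into
$$\delta e^{\theta a}\le\alpha(e^{\theta c}-1)+r(e^{\theta a}-e^{\theta c}).$$
For $d=c$, the inequality $v'\ge1$ gives
$$(\lambda+\eta)(e^{\theta a}-e^{\theta c})\le\lambda e^{\theta a}.$$
Dividing both by $e^{\theta c}$ yields (3.3). ∎

**Theorem 3.2.** *The following statements hold for every $\lambda$ and $F$.*

(i) *$\overline x\le B(\lambda)\le B(\infty)$.*

(ii) *If $\alpha\le\delta$, then $\overline x\le0$. If $\alpha>\delta$, then $\overline x\le\Theta_2$.*

**Proof.** Assume $x=\overline x>0$ and take $\theta$ from Lemma 3.1.

(i) Put $l=\eta(e^{\theta x}-1)$. The left side of (3.3) equals $l+\delta$. Hence $l\le\lambda$ and $l+\delta\le\alpha\theta c=\theta p$. So $x=\theta^{-1}\log(1+l/\eta)\le f(l)\le B(\lambda)$.

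(ii) The left side of (3.3) exceeds $\delta$. This forces $\alpha>\delta$ and $\theta c>\theta_0$, where $\theta_0=\log(\alpha/(\alpha-\delta))$. Write $\theta c=\sigma\theta_0$ with $\sigma>1$. By concavity,
$$\eta e^{\theta x}\le\alpha(1-e^{-\sigma\theta_0})\le\sigma\alpha(1-e^{-\theta_0})=\sigma\delta .$$
As $\delta\geq\eta$ and $(\log\sigma)/\sigma\le1/e<\log2$, we obtain
$$x\le\frac c{\theta_0}\cdot\frac{\log(\delta/\eta)+\log\sigma}{\sigma}\le\Theta_2 .\qquad∎$$

When $\alpha$ is close to $\delta$, much more is true. Measuring time in units of $1/\alpha$ and money in units of $p/\alpha$, we may assume $\alpha=p=c=1$. This divides $\lambda,\delta,r,\eta$ by $\alpha$, and divides $\underline x,\overline x,\Theta_1,\Theta_2$ by $p/\alpha$. In these units we write $\varepsilon=1-\delta$. Taking $l=\varepsilon/2$ in (3.2) gives
$$\Theta_1\ge(1+2\eta/\varepsilon)^{-2/\varepsilon}\ge e^{-4\eta/\varepsilon^2}.\tag{3.5}$$

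For the next three lemmas assume that
$$\alpha=p=1,\qquad 0<\varepsilon\le\tfrac1{10},\qquad x\in\mathcal A,\qquad x>0,\tag{3.6}$$
and write
$$a=1+x,\qquad t_0=x\wedge\tfrac1{10},\qquad g=-G_v/\mu,\qquad \Delta_t(z)=v(z)-v(z-t),$$
$$\Phi(y)=v(y)-y^+,\qquad \Psi(y)=\int(s\wedge y)\,\nu(ds),\qquad \lambda_0=\nu\big((\tfrac12,\infty)\big).$$
The function $g$ is continuous on $(0,\infty)$, and $0\le\Phi'\le g$ a.e. there by (2.2). The proofs are in the appendix.

The first lemma shows that $v'$ is close to one away from the critical level.

**Lemma 3.3.** *Under (3.6), $\delta\Phi(a)+\Psi(a)\le\varepsilon$, and hence $\lambda_0\le2\varepsilon$. Moreover, $g\le3\varepsilon$ on $[\frac12,a]$, and $g(a-t)\le10\varepsilon t$ for $\frac1{10}\le t\le\frac35$.*

The second is a Hölder estimate whose exponent improves as large claims become more frequent.

**Lemma 3.4.** *Under (3.6), put $\beta_0=(\varepsilon-\lambda_0)^+$. Then $\Delta_t(z)\le(1+4\varepsilon)t^{1-\beta_0}$ for all $z\le a$ and $0<t\le\frac12$.*

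The third controls the small claims, whose intensity may be arbitrarily large.

**Lemma 3.5.** *Under (3.6), suppose that $D\ge0$ satisfies*
$$\int_{(1/2,\infty)}\big(\Delta_t(a-s)-t\big)\nu(ds)\le Dt\qquad\text{for }t_0\le t\le\tfrac1{10}.\tag{3.7}$$
*Then $\eta\le(1+2\varepsilon)D+15\varepsilon^2$.*

For $\tau\ge0$ define the nondecreasing function
$$\rho(\tau)=\max_{0\le l\le\varepsilon}\,l\big(e^{(\varepsilon-l)\tau}-1\big).$$

**Theorem 3.6.**

(i) *Under (3.6),*
$$\eta\le e^{6\varepsilon}\rho\big(\log(1/t_0)\big)+25\varepsilon^2.\tag{3.8}$$

(ii) *If $\alpha>\delta$ and $(\alpha-\delta)^2\le\delta(\delta-r)$, then $\overline x\le30e^{112}\,\Theta_1$ for every $\lambda$ and $F$.*

**Proof.** (i) Let $\tau=\log(1/t_0)$. By Lemma 3.4, condition (3.7) holds with
$$D=\lambda_0\big((1+4\varepsilon)e^{\beta_0\tau}-1\big)=(1+4\varepsilon)\lambda_0(e^{\beta_0\tau}-1)+4\varepsilon\lambda_0 .$$
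The first term vanishes if $\lambda_0\ge\varepsilon$, and $\lambda_0\le2\varepsilon$. So in all cases $D\le(1+4\varepsilon)\rho(\tau)+8\varepsilon^2$. Lemma 3.5 now gives (3.8).

(ii) Take $\alpha=p=1$ and assume $x=\overline x>0$. From $\varepsilon^2\le\delta\eta\le\delta^2$ we get $\varepsilon\le\frac12$ and $\delta/\eta\le\varepsilon^{-2}$. Hence $x\le\Theta_2\le3$ by Theorem 3.2. If $\varepsilon>\frac1{10}$, then (3.5) gives $\Theta_1\ge21^{-20}$, which suffices.

Let $\varepsilon\le\frac1{10}$ and $\tau=\log(1/t_0)$. The expression
$$l\big(e^{(\varepsilon-l)\tau}-1\big)=l(\varepsilon-l)\int_0^\tau e^{(\varepsilon-l)s}ds$$
decreases in $l$ on $[\varepsilon/2,\varepsilon]$, so it has a maximizer $l\le\varepsilon/2$. Using this $l$ at $\tau+s$ shows that $\rho(\tau+s)\ge e^{\varepsilon s/2}\rho(\tau)$ for $s\geq0$. Also, $\rho$ is convex with $\rho(0)=0$, hence superadditive, and $\rho(s)\ge\varepsilon^2s/4$. Therefore
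$$\rho(\tau+112)\ge\rho(\tau+12)+\rho(100)\ge e^{6\varepsilon}\rho(\tau)+25\varepsilon^2\ge\eta .$$
This means that, for some $l\in(0,\varepsilon)$,
$$e^{-\tau-112}\le\Big(\frac l{l+\eta}\Big)^{1/(\varepsilon-l)}\le\Theta_1 .$$
Since $x\le3$, we conclude that $x\le30t_0\le30e^{112}\Theta_1$. ∎

**Remark 3.1.** For numerical purposes (3.8) is much better than part (ii). Take annual rates $r=0.04$, $\delta=0.09$ and $\alpha=0.10$, so that $\varepsilon=0.1$ and $\eta=0.5$ after rescaling. If $\overline x>0$, then (3.8) gives
$$\rho(\log(1/t_0))\ge0.25e^{-0.6}>0.137.$$
Since $le^{-l\tau}\le1/(e\tau)$, we have $\rho(20)\le e/20<0.136$. Thus $t_0<e^{-20}$, and in the original units
$$\overline x<10pe^{-20}<2.1\times10^{-8}\,p$$
for every $\lambda$ and $F$. One second of premium income is about $3.2\times10^{-8}p$.

For claims with a monotone density, the same estimates exclude positive bands altogether.

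**Theorem 3.7.** *Suppose that $0<\alpha-\delta\le\alpha/10$, that $18(\alpha-\delta)^2\le\alpha(\delta-r)$, and that $F$ has a nonincreasing density. Then $\overline x\le0$ for every $\lambda$. In particular, $V(x)=x+V(0)$ for $x\ge0$.*

**Proof.** Rescale, and suppose that (3.6) holds for some $x$. The density $n$ of $\nu$ satisfies
$$\tfrac18 n(\tfrac12)\le\int_0^{1/2}s\,n(s)\,ds\le\Psi(a).$$
Moreover, $\Delta_t(z)-t\le\Phi(z)-\Phi(z-t)$. The right side is nonnegative, and its integral over $z\le a$ is at most $t\Phi(a)$. Hence (3.7) holds with $D=8\Psi(a)\Phi(a)$.

By Lemma 3.3 and the arithmetic–geometric mean inequality, $D\le2\varepsilon^2/\delta\le\frac{20}9\varepsilon^2$. Lemma 3.5 then gives $\eta\le(\frac83+15)\varepsilon^2<18\varepsilon^2$, contrary to the assumption. ∎

## 4 The extremal claim distributions

We now construct claim distributions for which a large reserve must be held. The idea is to make the shareholders indifferent between all barriers in an interval $[0,x]$, and then to break the tie just above $x$.

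Assume $0<\lambda<\alpha-\delta$, and put $\kappa=(\lambda+\delta)/\alpha$ and $\beta=1-\kappa\in(0,1)$. Define
$$u(y)=\begin{cases}0,&y\le0,\\ (c/\kappa)(y/c)^\kappa,&0\le y\le c,\\ y-c+c/\kappa,&y\ge c.\end{cases}$$
On $(0,\infty)$ the derivative $u'(y)=\max\{1,(c/y)^\beta\}$ is continuous, and $u'-1$ is nonincreasing and integrable.

Let $Z$ be the driftless subordinator whose Lévy measure has tail $u'-1$. Let $\xi$ be the value of $Z$ at an independent exponential time with mean one, and put $Q(z)=\mathrm P(\xi\le z)$.

**Lemma 4.1.** *We have $\mathrm E\xi=c/\kappa-c$ and*
$$\int_0^zQ(t)u'(z-t)\,dt=z\qquad(z\ge0),\tag{4.1}$$
$$Q(z)=\frac{\sin\pi\beta}{\pi\beta}\Big(\frac zc\Big)^\beta\qquad(0\le z<c),\tag{4.2}$$
$$1-Q(z)\ge\Big(1-\frac{\sin\pi\beta}{\pi\beta}\Big)^n\qquad(z<nc,\ n=1,2,\dots).\tag{4.3}$$

**Proof.** The mean of $\xi$ is $\int_0^\infty(u'(y)-1)dy=c/\kappa-c$. The Laplace exponent of $Z$ is $s\int_0^\infty e^{-sy}(u'(y)-1)dy$, so
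$$\mathrm Ee^{-s\xi}=\Big(s\int_0^\infty e^{-sy}u'(y)\,dy\Big)^{-1}.$$
Thus both sides of (4.1) are continuous functions with Laplace transform $s^{-2}$, and they coincide.

On $[0,c]$, (4.1) is Abel's equation. Convolving it with $y^{\beta-1}$ gives
$$\frac{\pi c^\beta}{\sin\pi\beta}\int_0^zQ(t)\,dt=\frac{z^{1+\beta}}{\beta(1+\beta)}.$$
Differentiating from the right yields (4.2).

Finally, apply the strong Markov property when $Z$ first enters $[z,\infty)$, together with the lack of memory of the exponential time. This gives $\mathrm P(\xi\ge z+c)\ge\mathrm P(\xi\ge z)\mathrm P(\xi\ge c)$. Induction and (4.2) yield (4.3). ∎

**Theorem 4.2.** *Let $0<\lambda<\alpha-\delta$, and let $x>0$ satisfy*
$$Q(x)<\frac\lambda{\lambda+\eta}.\tag{4.4}$$
*Define the claim size distribution by*
$$F(s)=\begin{cases}0,&s<c,\\ \dfrac{\lambda+\eta}{\lambda}\,Q(s-c),&c\le s<c+x,\\ 1,&s\ge c+x.\end{cases}$$
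*Then the net profit condition $\lambda\int s\,dF(s)<p$ holds, and $\underline x>x$.*

**Proof.** By Lemma 4.1,
$$\lambda\int s\,dF(s)=\lambda c+\int_0^x\big(\lambda-(\lambda+\eta)Q(t)\big)dt\le\lambda(c+\mathrm E\xi)=\frac{\lambda p}{\lambda+\delta}<p.$$

Consider the strategy that pays nothing in deficit and pays out everything above reserve zero. Under it the first claim causes ruin, because all claims are at least $c$. Its return at $y=c$ is $p/(\lambda+\delta)=c/\kappa$. From $y\in(0,c)$, the level $c$ is reached at time $\alpha^{-1}\log(c/y)$ if no claim occurs before then. So the return function of this strategy is $u$, and $v\ge u$.

On $(0,c]$ we have $H_u=(\lambda+\delta)u=\mu u'$. For $z\ge0$, (2.1) and (4.1) give
$$\begin{aligned}G_u(c+z)&=-(\lambda+\eta)z+\lambda\int_0^zF(c+t)u'(z-t)\,dt\\&=\int_0^z\big(\lambda F(c+t)-(\lambda+\eta)Q(t)\big)u'(z-t)\,dt .\end{aligned}$$
This vanishes for $z\le x$. By (4.4) and the right continuity of $Q$, it is strictly positive for $z$ slightly larger than $x$. Thus
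$$H_u=\mu u'\ \text{ on }(0,c+x],\qquad G_u>0\ \text{ somewhere}.\tag{4.5}$$

Suppose that $\underline x\le x$, and let $q>1$. The function $v-qu$ is decreasing on $[c+x,\infty)$, so it attains its maximum $m$ over $\mathbb R$ at some $z\in[0,c+x]$. If $m>0$, then $z>0$, and Lemma 2.1(b) and (4.5) give
$$H_v(z)\le q\mu(z)u'(z)=H_{qu}(z).$$
But $H_v(z)-H_{qu}(z)=H_{v-qu}(z)\ge\delta m>0$ by (2.1). Hence $m\le0$.

Letting $q\downarrow1$ gives $v\le u$, and so $v=u$. Now (4.5) contradicts (2.2). ∎

We can now state the main results. The first shows that Theorem 3.2(i) cannot be improved.

**Theorem 4.3.** *Fix $p>0$, $0<r<\delta$ and $\lambda_1\in(0,\infty]$. The suprema of $\underline x$ and of $\overline x$ over all debit rates, all claim distributions and all finite intensities $\lambda\le\lambda_1$ both equal $B(\lambda_1)$. In particular,*
$$\sup_{\alpha,\lambda,F}\underline x=\sup_{\alpha,\lambda,F}\overline x=\frac pr\,W\Big(\frac r{e(\delta-r)}\Big).$$
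*The suprema are unchanged if one requires bounded claims, the net profit condition and $\alpha>\lambda+\delta$.*

**Proof.** The upper bound is Theorem 3.2(i). For the lower bound, fix $\lambda\le\lambda_1$ and $0<x<f(\lambda)$, and let $\alpha\to\infty$. Then
$$\frac{\sin\pi\beta}{\pi\beta}\sim\frac{\lambda+\delta}\alpha,\qquad n:=\lfloor x/c\rfloor+1\sim\frac{\alpha x}p .$$
By (4.3),
$$\liminf_{\alpha\to\infty}\big(1-Q(x)\big)\ge e^{-(\lambda+\delta)x/p}>\frac\eta{\lambda+\eta}.$$
So (4.4) holds for large $\alpha$, and Theorem 4.2 gives $\underline x>x$. ∎

The second result concerns a fixed debit rate. Let $\underline M$ and $\overline M$ be the suprema of $\underline x$ and $\overline x$ over all $\lambda$ and $F$, with $p,r,\delta,\alpha$ fixed.

**Theorem 4.4.** *There is an absolute constant $K$ such that, for all $p>0$ and $0<r<\delta<\alpha$,*
$$\Theta_1\le\underline M\le\overline M\le K\Theta_1\qquad\text{if }(\alpha-\delta)^2\le\delta(\delta-r),$$
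$$K^{-1}\Theta_2\le\underline M\le\overline M\le\Theta_2\qquad\text{if }(\alpha-\delta)^2\ge\delta(\delta-r),$$
*where $\Theta_1$ and $\Theta_2$ are given by (3.2). The lower bounds remain true if one requires bounded claims, the net profit condition and $\alpha>\lambda+\delta$.*

**Proof.** The upper bounds are Theorems 3.6(ii) and 3.2(ii). For the lower bounds take $\alpha=p=1$.

By (4.2), condition (4.4) holds whenever $0<\lambda<\varepsilon$ and $x<(\lambda/(\lambda+\eta))^{1/(\varepsilon-\lambda)}$. Theorem 4.2 therefore gives $\underline M\ge\Theta_1$ in both cases.

Now let $\varepsilon^2\ge\delta\eta$. Then $\eta/\varepsilon^2\le\min\{1/\delta,\delta/\varepsilon^2\}\le2$, so $\underline M\ge e^{-8}$ by (3.5).

Next take $\lambda=\varepsilon\delta$, so that $\beta=\varepsilon^2$. Euler's product for the sine gives $\sin(\pi\beta)/(\pi\beta)\le1-\beta^2$. By (4.3), $1-Q(x)\ge\varepsilon^{4n}$ for $x<n$. Hence (4.4) holds for all $x<n$ whenever the positive integer $n$ is smaller than
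$$N=\frac{\log(1+\varepsilon\delta/\eta)}{4\log(1/\varepsilon)} .$$
It follows that $\underline M\ge N-1$. Since $2z\le(1+z)^2$,
$$\Theta_2=1+\frac{\log(2\varepsilon\delta/\eta)}{\log(1/\varepsilon)}\le1+8N\le9+8\underline M\le(9e^8+8)\underline M .\qquad∎$$

**Remark 4.1.** Keep the other parameters fixed. As $r\uparrow\delta$, Theorem 4.4 shows that $\underline M$ and $\overline M$ have order $\log(1/(\delta-r))$. As $\alpha\downarrow\delta$, it gives
$$\log\underline M\sim\log\overline M\sim-\frac\delta{\alpha-\delta}\log\frac1{\alpha-\delta}.$$
Indeed, in rescaled units,
$$-\log\Theta_1=\inf_{0<l<\varepsilon}\frac{\log(1+\eta/l)}{\varepsilon-l}\ge\frac{\log(\eta/\varepsilon)}{\varepsilon}.$$
Taking $l=\sigma\varepsilon$ with $\sigma>0$ fixed and arbitrarily small gives the matching asymptotic upper bound.

Finally, consider ordinary ruin, where the business stops as soon as the reserve is negative. Let $0\le r<\delta$ and let $F$ be continuous. Write $V$ for the value function of this problem, and put
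$$\mathcal G_V(x)=p+rx-(\lambda+\delta)V(x)+\lambda\int_0^xV(x-s)\,dF(s).$$
We use the following facts from Azcue and Muler (2005) and Schmidli (2008, Section 2.4) for $r=0$, and from Albrecher and Thonhauser (2008) for $r>0$.

- $V$ is locally Lipschitz on $[0,\infty)$, with $V'\ge1$ a.e., $V(0)\ge p/(\lambda+\delta)$ and $\mathcal G_V\le0$.
- The top of the optimal band strategy is the largest zero $\overline x$ of $\mathcal G_V$.
- A return function $u$ with $u'\equiv1$ and $\mathcal G_u\le0$ equals $V$. This is a special case of the verification theorem.

**Theorem 4.5.** *Under ordinary ruin, with $0\le r<\delta$ and $F$ continuous, $\overline x\le B(\lambda)$. For every $\lambda$ there is a continuous $F$ with $\overline x=f(\lambda)$. In particular, for $r=0$ the maximum of $\overline x$ over all $\lambda$ and continuous $F$ is $p/(e\delta)$.*

**Proof.** Let $x>0$ be a zero of $\mathcal G_V$, and choose $\theta>0$ with
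$$\theta\Big(V(0)+\int_0^xe^{\theta y}\big(V'(y)-1\big)dy\Big)=1.$$
Extend $V$, $\mathcal G_V$ and the drift $p+ry$ by zero to $y<0$. As in Lemma 3.1, we have $\int_{(-\infty,z]}e^{\theta y}dV(y)\le e^{\theta z}/\theta$ for $z\le x$, with equality at $z=x$. Hence
$$0\le-\theta\int_0^xe^{\theta y}\mathcal G_V(y)\,dy=\int_{[0,x]}e^{\theta y}\,d\mathcal G_V(y)\le p+\frac{r(e^{\theta x}-1)}\theta-\frac{\delta e^{\theta x}}\theta .$$
So $r+\eta e^{\theta x}\le\theta p\le p/V(0)\le\lambda+\delta$. The proof of Theorem 3.2(i) now gives $x\le B(\lambda)$.

For the second statement take
$$F(s)=\min\Big\{1,\ \frac{\lambda+\eta}\lambda\big(1-e^{-(\lambda+\delta)s/p}\big)\Big\},\qquad s\geq0,$$
which reaches one at $s=f(\lambda)$. The barrier at zero has return function $u(x)=x+p/(\lambda+\delta)$. Direct integration gives $\lambda\int_0^xu(x-s)\,dF(s)=(\lambda+\eta)x$ for $x\le f(\lambda)$. So $\mathcal G_u$ vanishes on $[0,f(\lambda)]$, and it has slope $-\eta$ afterwards. Hence $V=u$ and $\overline x=f(\lambda)$.

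For $r=0$ the maximum of $f$ is $p/(e\delta)$, attained at $\lambda=(e-1)\delta$. ∎

## 5 Conclusion

We have studied how high the optimal dividend bands can lie in the compound Poisson model with credit and debit interest. Over all claim laws and debit rates the supremum is exactly $(p/r)W(r/(e(\delta-r)))$. For a fixed debit rate $\alpha>\delta$ we found it up to an absolute factor, with a change of regime at $(\alpha-\delta)^2=\delta(\delta-r)$. When the debit rate is sufficiently close to the discount rate, shareholders keep almost no positive reserve, whatever the claims are.

The constant obtained in Theorem 4.4 is $K=30e^{112}$, and we have not optimized it. The exact supremum for a fixed finite $\alpha>\delta$ is not determined here.

## Appendix

Throughout the appendix (3.6) is in force. Put $m(y)=\mu(y)-\delta y$. Thus $m(y)=\varepsilon y$ on $[0,1]$ and $m(y)=\varepsilon-\eta(y-1)$ on $[1,\infty)$. We will use the following consequence of (2.1):
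$$H_v(z)-H_v(z-t)=\delta\Delta_t(z)+\int\big(\Delta_t(z)-\Delta_t(z-s)\big)\nu(ds),\qquad0\le t\le z.\tag{A-1}$$

**Proof of Lemma 3.3.** Substituting $v(y)=y^++\Phi(y)$ in (2.1) gives
$$\mu g=\delta\Phi+\Psi+J-m,\qquad J(y):=\int\big(\Phi(y)-\Phi(y-s)\big)\nu(ds)\ge0 .$$
Since $g(a)=0$, we get $\delta\Phi(a)+\Psi(a)\le m(a)\le\varepsilon$. In particular, $\lambda_0\le2\Psi(a)\le2\varepsilon$ and $\Phi(a)\le\frac54\varepsilon$. As $\Phi$ and $\Psi$ are nondecreasing,
$$\mu(y)g(y)\le m(a)-m(y)+J(y)\le\varepsilon(1-y)^++J(y),\qquad0<y\le a.\tag{A-2}$$

Let $C$ be the larger of $\frac54\varepsilon$ and $\max_{1/4\le y\le a}(y-\frac14)g(y)$. Fix $y\in(\frac14,a]$ and put $d=y-\frac14$. For every $s>0$,
$$\Phi(y)-\Phi(y-s)\le\frac{2C}d\,(s\wedge y).$$
For $s\le d/2$ this holds because $\Phi'\le g\le2C/d$ a.e. on $[y-s,y]$. For $s>d/2$ the left side is at most $\Phi(a)\le C$, while $s\wedge y\ge d/2$. Integrating with respect to $\nu$ gives $J(y)\le2\varepsilon C/d$.

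We have $\mu(y)\ge y\wedge1\ge\frac14$ and $(1-y)(y-\frac14)\le y/4$. So (A-2) yields
$$d\,g(y)\le\frac\varepsilon4+8\varepsilon C\le\frac\varepsilon4+\frac45C .$$
This rules out $C>\frac54\varepsilon$. Therefore $J(y)\le5\varepsilon^2/(2d)\le\varepsilon/(4y-1)$, and
$$g(y)\le\frac\varepsilon{y\wedge1}\Big((1-y)^++\frac1{4y-1}\Big),\qquad\tfrac14<y\le a .$$
The right side decreases in $y$ and equals $3\varepsilon$ at $y=\frac12$. This proves the first bound on $g$.

Since $a-t\ge1-t$, we also have, for $0<t\le\frac35$,
$$\frac{g(a-t)}{\varepsilon t}\le\frac1{1-t}\Big(1+\frac1{t(3-4t)}\Big).$$
On $[\frac1{10},\frac12]$ we have $t(3-4t)\ge\frac14$, and on $[\frac12,\frac35]$ we have $t(3-4t)\ge\frac13$. In both cases the right side is at most $10$. ∎

**Proof of Lemma 3.4.** Fix $S>1+3\varepsilon$ and define
$$\Omega(t)=S\int_0^t\max\{1,(2s)^{-\beta_0}\}\,ds .$$
This function is continuously differentiable on $(0,\infty)$ with $\Omega'\ge S$. For $0<t\le\frac12$,
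$$t\,\Omega'(t)=(1-\beta_0)\Omega(t)\le(\delta+\lambda_0)\Omega(t).\tag{A-3}$$

Suppose that $\Delta_t(z)-\Omega(t)$ has a positive maximum over $0\le t\le z\le a$, attained at $(t,z)$. Then $t>0$. Put $y=z-t$. We have
$$\Delta_t(z')\le\Delta_t(z)\qquad\text{for all }z'\le z.\tag{A-4}$$
For $z'\ge t$ this follows from maximality, and for $z'<t$ from $\Delta_t(z')=v(z')\le\Delta_t(t)$.

If $z>\frac12$, then Lemma 3.3 gives $v'\le1+3\varepsilon<S$ a.e. just to the left of $z$. The function $v-\Omega(\cdot-y)$ is then strictly decreasing there, which contradicts maximality. Hence $t\le z\le\frac12$.

Now $v-\Omega(\cdot-y)$ has a local maximum at $z$. If $y>0$, then $v+\Omega(z-\cdot)$ has a local minimum at $y$. Lemma 2.1(b) gives
$$z\,\Omega'(t)\ge H_v(z),\qquad y\,\Omega'(t)\le H_v(y),$$
and the second inequality is trivial if $y=0$. Since $\Delta_t(z-s)=0$ for $s>\frac12$, it follows from (A-1) and (A-4) that
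$$t\,\Omega'(t)\ge H_v(z)-H_v(y)\ge(\delta+\lambda_0)\Delta_t(z)>(\delta+\lambda_0)\Omega(t).$$
This contradicts (A-3).

So $\Delta_t(z)\le\Omega(t)$ for $t\le z\le a$, and also for $z<t\le a$ because then $\Delta_t(z)\le\Delta_t(t)$. Letting $S\downarrow1+3\varepsilon$, we obtain for $t\le\frac12$
$$\Delta_t(z)\le(1+3\varepsilon)\frac{2^{-\beta_0}}{1-\beta_0}\,t^{1-\beta_0}.$$
Finally, $2^{-\beta_0}/(1-\beta_0)\le1+\beta_0/2$ for $0\le\beta_0\le\frac1{10}$, and $(1+3\varepsilon)(1+\varepsilon/2)\le1+4\varepsilon$. ∎

**Proof of Lemma 3.5.** Let $\Lambda=\max_{t_0\le t\le3/5}g(a-t)/t$, and fix $t\in[t_0,\frac1{10}]$. Since $G_v(a)=0$, (A-1) gives
$$\mu(a-t)g(a-t)=\mu(a)-\mu(a-t)-\delta\Delta_t(a)+\int\big(\Delta_t(a-s)-\Delta_t(a)\big)\nu(ds).$$
For $s\le\frac12$ we have $s+t\le\frac35$. Using $0\le\Phi'\le g$,
$$\begin{aligned}\Delta_t(a-s)-\Delta_t(a)&=\int_s^{s+t}\Phi'(a-w)\,dw-\int_0^t\Phi'(a-w)\,dw\\&\le\int_{s\vee t}^{s+t}\Lambda w\,dw\le\tfrac32\Lambda st .\end{aligned}$$
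Moreover, $\int_{(0,1/2]}s\,\nu(ds)\le\Psi(a)\le\varepsilon$. Using $\Delta_t(a)\ge t$, and (3.7) for the claims larger than $\frac12$, we obtain
$$0\le\mu(a-t)g(a-t)\le m(a)-m(a-t)+\big(D+\tfrac32\varepsilon\Lambda\big)t.\tag{A-5}$$

If $\Lambda>10\varepsilon$, Lemma 3.3 shows that the maximum defining $\Lambda$ is attained at some $t<\frac1{10}$. At this $t$ we have $\mu(a-t)\ge\frac9{10}$ and $m(a)-m(a-t)\le\varepsilon t$. So (A-5) gives $\frac9{10}\Lambda\le\varepsilon+D+\frac3{20}\Lambda$, that is, $\Lambda\le\frac43(\varepsilon+D)$. In either case,
$$\Lambda\le10\varepsilon+\tfrac43D .$$

Now take $t=t_0$ in (A-5). Since $t_0\le x$, we have $m(a)-m(a-t_0)=-\eta t_0$. Hence
$$\eta\le D+\tfrac32\varepsilon\Lambda\le(1+2\varepsilon)D+15\varepsilon^2 .\qquad∎$$

## References

Albrecher, H. and Garcia Flores, B. (2022). Optimal dividend bands revisited: a gradient-based method and evolutionary algorithms. arXiv:2207.01329.

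Albrecher, H. and Thonhauser, S. (2008). Optimal dividend strategies for a risk process under force of interest. *Insurance: Mathematics and Economics* 43, 134–149.

Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cramér–Lundberg model. *Mathematical Finance* 15, 261–308.

Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

Cai, J., Gerber, H. U. and Yang, H. (2006). Optimal dividends in an Ornstein–Uhlenbeck type model with credit and debit interest. *North American Actuarial Journal* 10(2), 94–108.

Crandall, M. G., Ishii, H. and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society* 27, 1–67.

Gerber, H. U. (1969). Entscheidungskriterien für den zusammengesetzten Poisson-Prozess. *Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker* 69, 185–228.

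Loeffen, R. L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative Lévy processes. *Annals of Applied Probability* 18, 1669–1680.

Marciniak, E. and Palmowski, Z. (2016). On the optimal dividend problem for insurance risk models with surplus-dependent premiums. arXiv:1604.06892.

Schmidli, H. (2008). *Stochastic Control in Insurance*. Springer.

Zhu, J. (2011). Optimal dividend control for a generalized risk model with investment incomes and debit interest. arXiv:1102.4132; published in *Scandinavian Actuarial Journal* (2013). Statement numbers refer to the arXiv version.
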